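\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{mathtools,amssymb,amsthm,bm,booktabs,multirow}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\opt}{OPT}

\title{The Power and Limits of Tree-Shaped Lower Bounds\\
for Deterministic Truthful Scheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider deterministic truthful mechanisms for makespan minimization on
$n\ge 3$ unrelated machines. The classical constant lower bounds, including the
$2.755$ of Giannakopoulos, Hammerl and Po\c{c}as and the $3$ of Dobzinski and
Shaulker, are proved by a tree-shaped case analysis: inspect the allocation,
change the costs of one machine, and repeat. The later bounds of $1+\sqrt{n-1}$
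and $n$, by Christodoulou, Koutsoupias and Kov\'acs, rely instead on a
characterization of two-machine mechanisms. We ask how far the classical method
can go, and show that the answer is $\varTheta(\sqrt n)$. More specifically, a
short tree-shaped argument with exponentially many tasks already gives
$1+\sqrt{n-1}$. It uses only the directions in which costs change, and so extends
that bound from truthful mechanisms to all ordinally monotone allocation rules.
Conversely, every tree of single-machine deviations admits a mechanism that is
truthful on the tree and has ratio at most $3+2\sqrt{n-1}$ there. Hence, for
$n\ge 9$, no tree-shaped argument can prove the Nisan--Ronen bound of $n$.
\end{abstract}

\section{Introduction}

In the scheduling problem of Nisan and Ronen~\cite{NR01}, tasks must be assigned
to $n$ unrelated machines so as to minimize the makespan. Each machine knows her
own processing times privately, and has to be paid so that reporting them
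honestly is in her interest. Nisan and Ronen showed that the best approximation
ratio of a deterministic truthful mechanism lies in $[2,n]$, and conjectured that
it equals $n$.

The lower bound was raised to $2.414$ by Christodoulou, Koutsoupias and
Vidali~\cite{CKV09}, to $2.618$ by Koutsoupias and Vidali~\cite{KV13}, to $2.755$
by Giannakopoulos, Hammerl and Po\c{c}as~\cite{GHP20}, and to $3$ by Dobzinski and
Shaulker~\cite{DS20}, the last three as $n\to\infty$. These proofs have a common
shape, which is especially visible in~\cite{GHP20}. There one starts from a cost
matrix $A_0$ and changes one row to get $A_1$. Depending on the allocation, one
moves on to a matrix $B_1$, $B_2$ or $B_3$, and possibly to $C_2$ or $C_3$. Each
step changes a single row, and truthfulness is invoked only along the steps. The
proof is thus a \emph{tree} of single-machine deviations.

Superconstant bounds came from a different method. Christodoulou, Koutsoupias and
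Kov\'acs proved a bound of $1+\sqrt{n-1}$~\cite{CKK21}, and then the conjectured
bound of $n$~\cite{CKK23}. Both proofs rest on a characterization of truthful
mechanisms for two machines and two tasks, which exploits the incentives of both
machines over a whole product of reports. This settles the problem, but leaves
the strength of the older method anywhere in $[3,n]$. Were the tree-shaped proofs
bound to stall at a constant? Or could a larger tree, built from the same
ingredients, have proved the conjecture? We are not aware of earlier work on this
question. We show that the answer to both is no.

Other work restricts the mechanism or the inputs. A bound of $n$ for anonymous
mechanisms was given in~\cite{ADL12}. Constant ratios are possible when costs take
two values~\cite{LS09}, and on stars and hyperstars with a bounded number of
centres~\cite{CKKgraphs}. The latter paper observes that such mechanisms rule out
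certain patterns of finite entries as sources of large lower bounds. Our upper
bound is of a different kind: it allows arbitrary matrices, and restricts only
the way in which they are compared.

We deal only with deterministic mechanisms. For randomized ones, a lower bound of
$\frac{n+1}{2}$ was recently proved in~\cite{ACKKS26,WXZ26}, and it is tight under
truthfulness in expectation for $n\ge3$~\cite{Li26}. Our last result is related to
scheduling with a predicted cost matrix~\cite{XL22,BGT22}, although we count the
rows in which the prediction is wrong rather than measure the size of its errors.

\subsection{Our Results and Techniques}

Let $\tau(n)$ be the best lower bound that trees of single-machine deviations can
certify for $n$ machines (Definition~\ref{def:tree}). Our main result
(Theorems~\ref{th:lower} and~\ref{th:upper}) is that, for all $n\ge3$,
\[
1+\sqrt{n-1}\;\le\;\tau(n)\;\le\;3+2\sqrt{n-1}.
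\]
Some values are listed in Table~\ref{table}. For instance, the bound of $3$,
approached in~\cite{DS20} as $n\to\infty$, follows from trees with $5$ machines
and $20$ tasks.

For truthful mechanisms on the full domain, the value $1+\sqrt{n-1}$ is of course
known~\cite{CKK21}. What is new in Theorem~\ref{th:lower} is how little it
assumes. Monotonicity is needed only along the edges of a finite tree, and only in
the \emph{ordinal} form isolated in~\cite[Lemma~1, part~2]{GHP20}. The bound
therefore holds for all ordinally monotone allocation rules. The characterization
used in~\cite{CKK21,CKK23} does not cover these rules, and to our knowledge only
constant lower bounds were known for them.

The ingredients of the lower bound are familiar. Dummy tasks come
from~\cite{CKV09}. Geometrically decreasing costs, and an induction that sets them
to zero, come from~\cite{KV13} and are also used in~\cite{GHP20,DS20}. Blocks of
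parallel tasks, shared with one machine that is $\sqrt{n-1}$ times faster, appear
in~\cite{CKK21}. Setting costs to zero also gives a $\sqrt{n-1}$ bound for
\emph{local} mechanisms~\cite[Theorem~16]{CKKgraphs}, in which a machine cannot
affect the others' bundles without changing her own. Two ideas let us do without
locality. First, we give all blocks the same total length, but cut them into
geometrically finer tasks. Secondly, we keep track of a single fact, that
\emph{some} task is on its slow machine, and we only move machines whose own
monotonicity preserves this fact.

For the upper bound, we must answer each deviation while leaving every machine
prepared for the next one. We do this with menus that consist of a fixed price
per task and a capped bonus. After a machine has chosen from her menu, we
rebalance the remaining tasks so that the bonuses of the others do not accumulate
from step to step.

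Finally, every matrix in the proof of~\cite{GHP20} differs from $A_0$ in at most
two rows. Theorem~\ref{th:rows} shows that this alone forces a constant: hard
instances within $d$ rows of a fixed matrix cannot give a bound above $2d+1$,
whatever the shape of the argument.

We do not close the factor of $2$ between our bounds on $\tau(n)$, and our lower
bound uses exponentially many tasks. We also leave open whether ordinal
monotonicity on the full domain forces a ratio of $n$.

\begin{table}[t]
\[
\begin{array}{lccccccc}
\toprule
n & 3 & 4 & 5 & 10 & 26 & 101 & n\to\infty\\
\midrule
\text{Previous lower bound} & 2.414 & 2.618 & 2.711 & <3 & <3 & <3 & 3\\
\text{Lower bound, this paper} & 2.414 & 2.732 & 3 & 4 & 6 & 11 & \sim\sqrt n\\
\text{Upper bound} & 3 & 4 & 5 & 9 & 13 & 23 & \sim2\sqrt n\\
\bottomrule
\end{array}
\]
\caption{Bounds on $\tau(n)$. The first line is from~\cite{CKV09,GHP20,DS20}. The
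last line is the smaller of $n$~\cite{NR01} and the bound of
Theorem~\ref{th:upper}.}
\label{table}
\end{table}

\section{Notation and Preliminaries}

In this section we recall the model, state the weak form of monotonicity that our
lower bound needs, and define deviation trees. Throughout the paper $n\ge3$ and
\[
a=\sqrt{n-1}.
\]

\subsection{Unrelated Machine Scheduling}

There are $n$ machines and a set $M$ of $m$ tasks. A \emph{cost matrix}
$\bm t=(t_{ij})$ has nonnegative real entries, $t_{ij}$ being the time that
machine $i$ needs for task $j$. We write $\bm t_i$ for row $i$ and $\bm t_{-i}$ for
the other rows. For $S\subseteq M$ we let $t_i(S)=\sum_{j\in S}t_{ij}$, and we use
the same notation for other quantities indexed by a machine and a task.

An \emph{allocation} is a partition $X=(X_1,\dots,X_n)$ of $M$ into bundles. We
set $x_{ij}=1$ if $j\in X_i$, and $x_{ij}=0$ otherwise. The \emph{makespan} of $X$
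is $\max_i t_i(X_i)$, and $\opt(\bm t)$ is the least makespan of any allocation. An
\emph{allocation rule} chooses an allocation for each cost matrix, and a
\emph{mechanism} also chooses a payment $p_i$ to each machine. The
\emph{approximation ratio} is the least $\rho\in[1,\infty]$ such that the chosen
makespan is always at most $\rho\opt(\bm t)$.

\subsection{Truthfulness and Monotonicity}

Let $\bm t$ and $\bm t'$ differ only in row $i$, and let $(X,\bm p)$ and
$(X',\bm p')$ be the corresponding outcomes. A mechanism is \emph{truthful} if, for
all such pairs,
\begin{equation}\label{eq:TR}\tag{TR}
p_i-t_i(X_i)\;\ge\;p'_i-t_i(X'_i).
\end{equation}
Adding to this the inequality with $\bm t$ and $\bm t'$ exchanged gives
\emph{weak monotonicity}~\cite{NR01}:
\begin{equation}\label{eq:WMON}\tag{WMON}
\sum_{j\in M}(x_{ij}-x'_{ij})(t_{ij}-t'_{ij})\;\le\;0.
\end{equation}
We turn the conclusion of~\cite[Lemma~1, part~2]{GHP20} into a definition.

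\begin{definition}[Ordinal monotonicity]\label{def:ord}
An allocation rule is \emph{ordinally monotone} if the following holds whenever
$\bm t$ and $\bm t'$ differ only in row $i$. Let $T$ be a set of tasks with
$t'_{ij}<t_{ij}$ for $j\in T\cap X_i$ and $t'_{ij}>t_{ij}$ for $j\in T\setminus X_i$.
Suppose that every $j\notin T$ has $t'_{ij}=t_{ij}$ or $x'_{ij}=x_{ij}$. Then
$X'_i\cap T=X_i\cap T$.
\end{definition}

Truthful mechanisms are ordinally monotone. Indeed, the terms of~\eqref{eq:WMON}
outside $T$ vanish, while a term in $T$ is positive unless $x'_{ij}=x_{ij}$. The
same argument applies if the disutility of machine $i$ is
$\sum_{j\in X_i}f_{ij}(t_{ij})$ for arbitrary strictly increasing functions
$f_{ij}$, so our lower bound also covers mechanisms that are truthful for such
machines.

Ordinal monotonicity is strictly weaker than~\eqref{eq:WMON}, even among rules with
a finite ratio. As an example with two machines and two tasks, minimize the
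product of the two assigned costs, doubled if both tasks go to the same machine
(treating $0$ as a positive infinitesimal). This rule satisfies~\eqref{eq:WMON}
for the logarithms of the costs, so it is ordinally monotone. It never assigns a
task at more than twice its least cost, so its ratio is at most $4$. However, for
$\bm t_2=(1,2)$, machine $1$ gets only the first task at $\bm t_1=(1,\,2.1)$ and only
the second at $\bm t'_1=(1.5,\,2.9)$. The sum in~\eqref{eq:WMON} is then $0.3>0$.

\subsection{Deviation Trees}

\begin{definition}[Deviation tree]\label{def:tree}
A \emph{deviation tree} is a rooted tree, finite or infinite, whose nodes carry
$n\times m$ cost matrices and whose edges are labelled by machines. The matrices
at the ends of an edge labelled $i$ must agree outside row $i$.
\begin{itemize}
\item An \emph{$i$-line} is a connected component, possibly a single node, of the
forest obtained by keeping only the edges labelled $i$.
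\item A \emph{mechanism on the tree} chooses an allocation and payments at each
node. It is \emph{truthful} if, for each $i$, \eqref{eq:TR} holds between any two
nodes of the same $i$-line.
\item The \emph{value} of the tree is the infimum of the approximation ratios,
measured over its nodes, of the truthful mechanisms on it.
\end{itemize}
We let $\tau(n)$ be the supremum of the values of all deviation trees with $n$
machines and any number of tasks.
\end{definition}

A truthful mechanism on the full domain induces one on every tree. Hence the value
of a tree is a lower bound for truthful scheduling, and $\tau(n)\le n$. A case
analysis by single-machine deviations gives a deviation tree, with one child for
each deviation that it may make next. Cases dismissed by symmetry become additional
branches, and inductions are unfolded. There is no limit on the depth, and a
machine may deviate any number of times along a branch. What a tree cannot use is
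that two different branches lead to the same matrix, or to matrices that differ in
one row.

\section{Lower Bound}\label{sec:lower}

Let $q=\lceil a\rceil$, and let $s_i=q^{-(i-2)}$ for $i=2,\dots,n$. There are $n$
\emph{dummy} tasks, where dummy task $i$ costs $0$ on machine $i$ and $\infty$
elsewhere. The other tasks are \emph{proper}, and form \emph{blocks} $2,\dots,n$.
Block $i$ has $q^{i-2}$ tasks. Each of them costs $s_i$ on machine $i$, whom we call
its \emph{owner}, costs $s_i/a$ on machine $1$, and costs $\infty$ elsewhere. Thus
each block has total cost $1$ for its owner and $1/a$ for machine $1$, and
\begin{equation}\label{eq:m}
m=n+1+q+\dots+q^{n-2}.
\end{equation}
Writing $L_n$ for the dummy columns and $\bm s_i$ for a row of $q^{i-2}$ entries
equal to $s_i$, the root of our tree is
\[
A_0=\left[\begin{array}{c|cccc}
\multirow{5}{*}{$L_n$} & \bm s_2/a & \bm s_3/a & \cdots & \bm s_n/a\\
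 & \bm s_2 & \infty & \cdots & \infty\\
 & \infty & \bm s_3 & \cdots & \infty\\
 & \vdots & \vdots & \ddots & \vdots\\
 & \infty & \infty & \cdots & \bm s_n
\end{array}\right].
\]
The symbol $\infty$ stands for a large finite cost. The value $n$ will be enough.

Fix $0<\varepsilon\le\frac13$ and let $\delta=\varepsilon s_n/(am)$. A proper task
is \emph{live} if its cost is positive both for machine $1$ and for its owner. We
use two kinds of moves, each involving two distinct live tasks $e$ and $f$:
\begin{enumerate}
\item[(M1)] machine $1$ sets her cost for $f$ to $0$, and raises her cost for $e$ by
$\delta$;
\item[(M2)] if $e$ and $f$ are in the same block, their owner sets her cost for $f$
to $0$, and lowers her cost for $e$ by $\delta$.
\end{enumerate}
The tree has one \emph{ordinary} node for each sequence of moves from $A_0$. Every
move removes $f$ from the live tasks, so a sequence has fewer than $m$ moves. Since
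$m\delta\le\varepsilon s_i/a$, a task $j$ of block $i$ that has not played the role
of $f$ satisfies
\begin{equation}\label{eq:drift}
(1-\varepsilon)s_i\le t_{ij}\le s_i
\qquad\text{and}\qquad
s_i/a\le t_{1j}\le(1+\varepsilon)s_i/a,
\end{equation}
even if $t_{ij}$ is lowered by $\delta$ once more. In particular, such a task is
live, and every ordinary node has a live task. We complete the tree with two kinds
of \emph{final} nodes.
\begin{enumerate}
\item[(F1)] The root has a child in which machine $1$ raises the cost of her dummy
task to $1$, and lowers her cost for each proper task by $\delta$. Here $\opt\le1$,
since each block can go to its owner.
\item[(F2)] Consider an ordinary node with at most one live task per block. Let $i$
be the lowest index of a block with a live task, and let $e$ be that task. This node
has a child in which machine $i$ raises the cost of her dummy task to
$\theta_i=(1+\varepsilon)s_i/a$, and lowers her cost for $e$ by $\delta$.
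\end{enumerate}
At a node of type (F2) we have $\opt\le\theta_i$. To see this, give $e$ to machine
$1$, at cost at most $\theta_i$ by~\eqref{eq:drift}, and give each dummy task to its
machine. Give the other live tasks to their owners. These owners are distinct
machines $k>i$, and $s_k\le s_i/q\le\theta_i$. All remaining tasks can be scheduled
at zero cost.

The tree is finite, and $\opt\le1$ at all its nodes: at ordinary nodes each block
can go to its owner, and $\theta_i\le\frac{4}{3\sqrt2}<1$.

Now choose an allocation at each node, subject only to Definition~\ref{def:ord}
holding from each node to each of its children. If a task is ever assigned at cost
$\infty$, the approximation ratio is at least $n\ge1+a$. So we assume that each dummy
task always goes to its machine, and each proper task to machine $1$ or to its
owner. We distinguish two cases according to the allocation at $A_0$.

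\subsection{Case 1: Machine 1 receives every block in full}

Go to the child (F1). Machine $1$ holds her dummy task at both nodes, and has lowered
her costs on the proper tasks, all of which she held. By ordinal monotonicity, with
$T$ the set of proper tasks, she keeps them. Her load is at least
$1+(n-1)/a-m\delta\ge1+(1-\varepsilon)a$, while $\opt\le1$. The approximation ratio is
therefore at least $1+(1-\varepsilon)a$.

\subsection{Case 2: Some proper task goes to its owner}

Call a live task that is allocated to its owner a \emph{witness}. In this case the
root has a witness.

\begin{lemma}\label{lem:witness}
There is an ordinary node at which every live task is a witness and each block has
at most one live task.
\end{lemma}

\begin{proof}
Among the ordinary nodes that have a witness, take one with the fewest live tasks.

Suppose that machine $1$ holds a live task $f$ there. Let $e$ be a witness, and make
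the move (M1). Machine $1$ lowers the cost of a task that she holds, and raises the
cost of a task that she does not hold. By ordinal monotonicity with $T=\{e,f\}$, she
still does not get $e$. So $e$ goes to its owner. The child has a witness and fewer
live tasks, a contradiction. Hence every live task is a witness.

Suppose next that a block has two live tasks $e$ and $f$. Their owner holds both.
After the move (M2) she still holds both, again by ordinal monotonicity with
$T=\{e,f\}$. So $e$ is a witness at a node with fewer live tasks, a contradiction.
\end{proof}

Notice that a move (M2) may change the allocation of all other blocks arbitrarily.
This does no harm, since the machine that moves keeps a witness herself.

From the node of Lemma~\ref{lem:witness}, go to its child (F2). Machine $i$ holds her
dummy task at both nodes, and has lowered the cost of $e$, which she held. So she
keeps $e$, and her load is at least $\theta_i+(1-\varepsilon)s_i$. Since
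$\opt\le\theta_i$, the approximation ratio is at least
\[
\frac{\theta_i+(1-\varepsilon)s_i}{\theta_i}=1+\frac{1-\varepsilon}{1+\varepsilon}\,a.
\]

\subsection{Combining the cases}

\begin{theorem}\label{th:lower}
Let $n\ge3$, and let $m$ be given by~\eqref{eq:m}. For every $\rho<1+\sqrt{n-1}$
there is a finite deviation tree with $n$ machines and $m$ tasks on which every
choice of allocations that is ordinally monotone along the edges has approximation
ratio greater than $\rho$. Consequently:
\begin{enumerate}
\item $\tau(n)\ge1+\sqrt{n-1}$;
\item every ordinally monotone allocation rule for $n$ machines and $m$ tasks has
approximation ratio at least $1+\sqrt{n-1}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Both cases give a ratio of at least $1+\frac{1-\varepsilon}{1+\varepsilon}a$, which
exceeds $\rho$ for small $\varepsilon$. Truthful mechanisms on the tree, and
ordinally monotone rules on the full domain, are ordinally monotone along the edges.
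The two consequences follow, as $m$ does not depend on $\varepsilon$.
\end{proof}

\section{Upper Bound}\label{sec:upper}

We now construct a truthful mechanism on an arbitrary deviation tree. Given a cost
matrix $\bm t$, define the \emph{base price} of task $j$ for machine $i$ as
\[
\pi_{ij}=\frac1a\min_{k\ne i}t_{kj}.
\]
Machine $i$ \emph{dominates} task $j$ if $t_{ij}<\pi_{ij}$. Since $a>1$, at most one
machine dominates a task. A task that nobody dominates is \emph{contested}. The
\emph{excess} of machine $i$ on task $j$ is
\[
y_{ij}=\begin{cases}t_{ij}-\pi_{ij},&\text{if $j$ is contested},\\
0,&\text{otherwise},\end{cases}
\]
so that $0\le y_{ij}\le t_{ij}$. Finally, let $h_i(S)$ be the optimal makespan for
scheduling $M\setminus S$ on the machines other than $i$. Both $\pi_{ij}$ and $h_i$
depend only on $\bm t_{-i}$. A schedule attaining $h_i(S)$ has total cost at least
$a\,\pi_i(M\setminus S)$ and at most $(n-1)h_i(S)=a^2h_i(S)$. Thus
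\begin{equation}\label{eq:base}
\pi_i(M\setminus S)\le a\,h_i(S).
\end{equation}

\begin{definition}
An allocation $X$ is \emph{regular} at $\bm t$ if every dominated task goes to the
machine that dominates it. Machine $i$ is \emph{balanced} in $X$ if
\begin{equation}\label{eq:balanced}
y_i(X_i)\le y_i(U)+(a+2)\,h_i(U)\qquad\text{for all }U\subseteq M.
\end{equation}
A bundle is \emph{admissible} for machine $i$ at $\bm t$ if it contains every task
that she dominates and no task that another machine dominates.
\end{definition}

To a balanced machine $i$ in a regular allocation $X$ at $\bm t$, we offer the
\emph{menu}
\begin{equation}\label{eq:menu}
P_i(S)=\pi_i(S)+\min\{\,y_i(S),\;y_i(X_i)\,\},\qquad S\subseteq M.
\end{equation}
All quantities in~\eqref{eq:menu} are computed at $\bm t$, and stay fixed when machine
$i$ later deviates. The first lemma says that the menu is consistent with her present
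bundle, and that it handles any such deviation.

\begin{lemma}\label{lem:menu}
Let $X$ be regular at $\bm t$, and let machine $i$ be balanced in $X$. Let
$\bm t'=(\bm t'_i,\bm t_{-i})$ for an arbitrary row $\bm t'_i$, and let $S'$ be any bundle
maximizing $P_i(S)-t'_i(S)$. Then:
\begin{enumerate}
\item $X_i$ maximizes $P_i(S)-t_i(S)$;
\item $S'$ is admissible for machine $i$ at $\bm t'$;
\item $t'_i(S')\le(2a+3)\opt(\bm t')$.
\end{enumerate}
\end{lemma}

The second lemma prepares all the other machines for the next deviation. Its
conclusion does not depend on how the admissible bundle arose, which is why no loss
builds up along a branch.

\begin{lemma}\label{lem:complete}
Let $\bm t$ be a cost matrix.
\begin{enumerate}
\item If $S$ is admissible for machine $i$ at $\bm t$, there is a regular allocation
$X$ with $X_i=S$ in which every machine $k\ne i$ is balanced.
\item There is a regular allocation in which all machines are balanced.
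\end{enumerate}
\end{lemma}

We first derive the upper bound from the two lemmas, and prove them in
Sections~\ref{sec:menu} and~\ref{sec:complete}.

\subsection{Main result}

\begin{theorem}\label{th:upper}
On every deviation tree with $n\ge3$ machines and any number of tasks, there is a
truthful mechanism with approximation ratio at most $3+2\sqrt{n-1}$. Hence
\[
1+\sqrt{n-1}\le\tau(n)\le3+2\sqrt{n-1},
\]
and $\tau(n)<n$ for all $n\ge9$.
\end{theorem}

\begin{proof}
Each node lies on exactly one $i$-line for each machine $i$. Each line has a unique
\emph{top}, its node closest to the root. We define the allocations by induction on
the depth, so that they are all regular and machine $i$ is balanced at the top of
every $i$-line. The menu of an $i$-line is the menu~\eqref{eq:menu} computed at its
top.

At the root we use part~2 of Lemma~\ref{lem:complete}. Now let $v$ be a node joined
to its parent by an edge labelled $i$. The top of the $i$-line through $v$ is a proper
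ancestor of $v$, so the menu of this line is already defined. The matrices at the top
and at $v$ agree outside row $i$. Give machine $i$ a bundle that maximizes her utility
from this menu, under her costs at $v$. By part~2 of Lemma~\ref{lem:menu}, this bundle
is admissible at $v$. Extend it to an allocation by part~1 of
Lemma~\ref{lem:complete}. The node $v$ is the top of its $k$-line exactly when
$k\ne i$, and all these machines are balanced, as required.

At each node, pay each machine the price of her bundle in the menu of her line. Her
bundle always maximizes her utility from that menu. At the top of the line this is
part~1 of Lemma~\ref{lem:menu}, and elsewhere it holds by construction. Since the menu
is the same throughout the line, \eqref{eq:TR} follows. By part~3 of
Lemma~\ref{lem:menu}, applied with $\bm t'=\bm t$ at the top, every load is at most
$(2a+3)\opt$.

The lower bound on $\tau(n)$ is Theorem~\ref{th:lower}, and $3+2\sqrt{n-1}<n$ for
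$n\ge9$.
\end{proof}

In view of~\cite{CKK23}, the same guarantee is impossible on the full domain when
$n\ge 9$. It does hold, with truthfulness in the usual sense, on every \emph{acyclic}
set $\mathcal D$ of cost matrices. By this we mean that the bipartite graph joining
each $\bm t\in\mathcal D$ to the $n$ pairs $(i,\bm t_{-i})$ is a forest. Indeed, root
each component at a matrix, and attach every other matrix to its grandparent. This
gives deviation trees in which any two matrices of $\mathcal D$ that differ only in
row $i$ lie on the same $i$-line.

\subsection{Proof of Lemma~\ref{lem:menu}}\label{sec:menu}

Unprimed quantities refer to $\bm t$, and primed ones to $\bm t'$. Recall that
$\pi'_{ij}=\pi_{ij}$ and $h'_i=h_i$ for the deviating machine $i$.

\textbf{Part 1.} For every bundle $S$,
\[
P_i(S)-t_i(S)\le\sum_{j\in S}(\pi_{ij}+y_{ij}-t_{ij}),
\]
with equality for $S=X_i$. The summand is zero if $j$ is contested, positive if $i$
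dominates $j$, and nonpositive if another machine dominates $j$. Since $X$ is regular,
$X_i$ maximizes the right-hand side, and therefore also the left-hand side.

\textbf{Part 2.} Adding a task $j$ to a bundle raises $P_i$ by at least $\pi_{ij}$ and
at most $\pi_{ij}+y_{ij}$. If $j\notin S'$, the optimality of $S'$ gives
$t'_{ij}\ge\pi_{ij}=\pi'_{ij}$. So machine $i$ does not dominate $j$ at $\bm t'$.

If $j\in S'$, the optimality of $S'$ gives $t'_{ij}\le\pi_{ij}+y_{ij}$. Fix a machine
$k\ne i$, and consider two cases.
\begin{itemize}
\item If $j$ is contested at $\bm t$, then $t'_{ij}\le t_{ij}$. Hence
$\pi'_{kj}\le\pi_{kj}\le t_{kj}$.
\item Otherwise $y_{ij}=0$, and $\pi'_{kj}\le t'_{ij}\le\pi_{ij}\le t_{kj}$.
\end{itemize}
As $t'_{kj}=t_{kj}$, machine $k$ does not dominate $j$ at $\bm t'$ in either case.

\textbf{Part 3.} Let $U$ be the bundle of machine $i$ in an optimal allocation for
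$\bm t'$. Both $t'_i(U)$ and $h_i(U)$ are at most $\opt(\bm t')$.
By~\eqref{eq:menu}, \eqref{eq:base} and~\eqref{eq:balanced},
\[
P_i(S')-P_i(U)\;\le\;\pi_i(M\setminus U)+\max\{0,\;y_i(X_i)-y_i(U)\}
\;\le\;(2a+2)\,h_i(U).
\]
Since machine $i$ weakly prefers $S'$ to $U$ at $\bm t'$,
\[
t'_i(S')\le t'_i(U)+P_i(S')-P_i(U)\le(2a+3)\opt(\bm t').
\]
This proves the lemma.\qed

\subsection{Proof of Lemma~\ref{lem:complete}}\label{sec:complete}

\textbf{Part 1.} Let $X_i=S$. Give each dominated task outside $S$ to the machine that
dominates it, which is not $i$. Let $F$ be the set of contested tasks outside $S$.
Distribute $F$ among the machines other than $i$ so as to minimize
\[
\Psi=\text{the sum of the two largest of the numbers } y_\ell(X_\ell),\quad \ell\ne i.
\]
Dominated tasks have zero excess, so only $F$ contributes to $\Psi$. The resulting
allocation is regular because $S$ is admissible.

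Fix $k\ne i$ and $U\subseteq M$, and let $h=h_k(U)$. There is an allocation $Z$ with
$Z_k=U$ and $t_\ell(Z_\ell)\le h$ for all $\ell\ne k$. Consider the alternative
distribution of $F$ that follows $Z$, except that each task of $F\cap Z_i$ is moved to
a fastest machine other than $i$. A moved task $j$ costs $a\pi_{ij}$ there, and
$\pi_{ij}\le t_{ij}$ because $j$ is contested. So the moved tasks have total excess at
most $a\,t_i(Z_i)\le ah$.

Apart from the moved tasks, machine $k$ has excess at most $y_k(U)$, and every other
machine has excess at most $h$. Hence the alternative distribution has
$\Psi\le y_k(U)+2h+ah$. The same bound holds for the minimizer $X$, where also
$y_k(X_k)\le\Psi$. This is~\eqref{eq:balanced}.

\textbf{Part 2.} Give each dominated task to the machine that dominates it. Distribute
the contested tasks among all $n$ machines so as to minimize the sum of the two
largest excesses. The same comparison, now with no moved tasks, gives
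$y_k(X_k)\le y_k(U)+2h_k(U)$ for all $k$ and $U$.\qed

\section{Deviations by Few Machines}

In the tree of Section~\ref{sec:lower}, a single branch may move all $n$ machines. We
finish by showing that an unbounded lower bound has to move unboundedly many. The
mechanism below is an affine minimizer, and is truthful on the full domain. Like the
Hybrid mechanism of~\cite{CKKgraphs}, it adds a makespan-like term to a sum of loads.
Here, however, the machines whose loads are summed are not known in advance.

\begin{theorem}\label{th:rows}
For every cost matrix $\hat{\bm t}$ and every integer $0\le d<n$, there is a truthful
mechanism, defined on all cost matrices of the same dimensions, whose makespan is at
most $(2d+1)\opt(\bm t)$ whenever $\bm t$ differs from $\hat{\bm t}$ in at most $d$ rows.
\end{theorem}

\begin{proof}
Let $N(X)$ be the sum of the $d+1$ largest of the numbers $\hat t_i(X_i)$. On input
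$\bm t$, choose an allocation $X$ minimizing
\[
\Phi(X)=N(X)+\sum_{i=1}^n\bigl(t_i(X_i)-\hat t_i(X_i)\bigr),
\]
and set $p_i=t_i(X_i)-\Phi(X)$. This payment depends on the report of machine $i$ only
through $X$. Her utility is $-\Phi(X)$ evaluated at her true costs, and reporting those
costs maximizes it. So the mechanism is truthful.

Let $D$ be a set of $d$ machines outside which $\bm t$ and $\hat{\bm t}$ agree. For each
$k\notin D$ we have $N(X)\ge t_k(X_k)+\sum_{i\in D}\hat t_i(X_i)$, and hence
$\Phi(X)\ge t_k(X_k)+\sum_{i\in D}t_i(X_i)$. Thus $\Phi(X)$ is at least the makespan of
$X$. On the other hand, an optimal allocation $Z$ satisfies
$N(Z)\le(d+1)\opt(\bm t)+\sum_{i\in D}\hat t_i(Z_i)$. Therefore
\[
\Phi(X)\le\Phi(Z)\le(d+1)\opt(\bm t)+\sum_{i\in D}t_i(Z_i)\le(2d+1)\opt(\bm t).\qedhere
\]
\end{proof}

In particular, a construction that stays within two rows of its starting matrix, as
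that of~\cite{GHP20} does, cannot prove a lower bound above $5$, for any choice of
costs and any number of machines and tasks.

\begin{thebibliography}{99}

\bibitem{ACKKS26}
G.~Anastasiadis, G.~Christodoulou, E.~Koutsoupias, A.~Kov\'acs, and C.~Schecker.
Tight bounds for fractional and randomized truthful scheduling.
arXiv:2611.06642, 2026.

\bibitem{ADL12}
I.~Ashlagi, S.~Dobzinski, and R.~Lavi.
Optimal lower bounds for anonymous scheduling mechanisms.
\emph{Mathematics of Operations Research}, 37(2), 2012.

\bibitem{BGT22}
E.~Balkanski, V.~Gkatzelis, and X.~Tan.
Strategyproof scheduling with predictions. arXiv:2209.04058, 2022.

\bibitem{CKK21}
G.~Christodoulou, E.~Koutsoupias, and A.~Kov\'acs.
On the Nisan-Ronen conjecture. In \emph{FOCS}, 2021. arXiv:2011.14434.

\bibitem{CKKgraphs}
G.~Christodoulou, E.~Koutsoupias, and A.~Kov\'acs.
Truthful allocation in graphs and hypergraphs. arXiv:2106.03724, 2021.

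\bibitem{CKK23}
G.~Christodoulou, E.~Koutsoupias, and A.~Kov\'acs.
A proof of the Nisan-Ronen conjecture. In \emph{STOC}, 2023. arXiv:2301.11905.

\bibitem{CKV09}
G.~Christodoulou, E.~Koutsoupias, and A.~Vidali.
A lower bound for scheduling mechanisms. \emph{Algorithmica}, 55(4), 2009.

\bibitem{DS20}
S.~Dobzinski and A.~Shaulker.
Improved lower bounds for truthful scheduling. arXiv:2007.04362, 2020.

\bibitem{GHP20}
Y.~Giannakopoulos, A.~Hammerl, and D.~Po\c{c}as.
A new lower bound for deterministic truthful scheduling. arXiv:2005.10054, 2020.

\bibitem{KV13}
E.~Koutsoupias and A.~Vidali.
A lower bound of $1+\varphi$ for truthful scheduling mechanisms.
\emph{Algorithmica}, 66(1), 2013.

\bibitem{LS09}
R.~Lavi and C.~Swamy.
Truthful mechanism design for multidimensional scheduling via cycle monotonicity.
\emph{Games and Economic Behavior}, 67(1), 2009.

\bibitem{Li26}
Y.~Li. Sharp bounds for truthful-in-expectation scheduling. arXiv:2611.05134, 2026.

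\bibitem{NR01}
N.~Nisan and A.~Ronen.
Algorithmic mechanism design. \emph{Games and Economic Behavior}, 35, 2001.

\bibitem{WXZ26}
W.~Wang, C.~Xu, and Y.~Zhang.
Tight analysis of randomized truthful scheduling: An $(m+1)/2$ lower bound.
arXiv:2611.05142, 2026.

\bibitem{XL22}
C.~Xu and P.~Lu. Mechanism design with predictions. arXiv:2205.11313, 2022.

\end{thebibliography}
\end{document}
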